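# Event-capturing schemes of arbitrary order for sliding mode systems with a symmetric gain matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We build a time-stepping scheme of any order $p$ from the implicit Euler step. It applies to the differential inclusions $M(x)\dot x\in f(x)-\partial\varphi(x)$, where $\varphi$ is convex polyhedral, $M$ is symmetric positive definite, and $f$, $M$ are of class $C^p$. With $O(1/h)$ evaluations of the data and $O(1/h)$ exactly solved complementarity problems, the scheme reaches accuracy $O(h^p)$ on a bounded time interval, uniformly for the state and in $L^1$ for the multiplier. Nothing is assumed about the events, which may be tangential, simultaneous or infinite in number. The order of the cost is that of a smooth differential equation, and is optimal. The variation of the discrete multiplier is bounded independently of $h$. The steps are adaptive; we show that a uniform grid with a bounded number of rational operations per step cannot give worst-case order above three. The constants depend on $\varphi$ and $p$ and are not estimated.

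**Key-words:** sliding modes, differential inclusions, implicit Euler method, event-capturing schemes, order of convergence, Zeno phenomena, complementarity problems.

## 1 Introduction

Relay control and dry friction lead to differential inclusions whose trajectories reach, follow and leave several switching surfaces. Two families of integrators are in use. Event-driven methods locate each event and restart a smooth solver. Time-stepping, or event-capturing, methods solve a complementarity problem at each step. They are preferred when the surfaces are numerous or the events accumulate.

Acary and Brogliato [1] studied the implicit Euler method for
$$\dot x\in f_0(t,x)-B\,\mathrm{Sgn}(Cx+D),\qquad PB=C^T,\quad P=P^T>0. \tag{1}$$
They showed that it stabilizes on the sliding surface without the oscillations of the explicit method; see also [12]. Its weakness is accuracy. The order guaranteed in [1] is $1/2$, and order one is known for classes of subdifferential flows [4, 16]. As observed in [1, §9.6], a second order rule for the smooth term does not give a second order scheme.

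Higher orders have been sought through event location [3, 20], implicit Runge–Kutta methods [14], grids that move to the switching times [17], and short low order steps around each event [2, 15, 22]. The high order error estimates in these works concern solutions that are smooth, or piecewise smooth with finitely many events. Adaptivity is also known to restore the optimal rate for integrals and scalar equations with isolated singularities [13, 18]. Solutions of (1) need not have such a structure, even for $C^\infty$ data. To our knowledge, no order above one has been proved for (1) without a hypothesis on the solution.

The purpose of this paper is to obtain every order, at optimal cost, with no such hypothesis. We treat the larger class
$$M(x)\dot x+\xi=f(x),\qquad \xi\in\partial\varphi(x),\qquad x(0)=x_0, \tag{2}$$
with $\varphi$ convex polyhedral, $M$ symmetric positive definite, and $C^p$ data. The scheme uses $\varphi$ only through implicit Euler steps. It computes no roots and inspects no active set.

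The main difficulty is to bound the number of steps. We prove that the numerical trajectory follows, up to an error $\ell^p$, a sequence of only $O(1/\ell)$ modes, for all small scales $\ell\ge h$ at once. Events that require very short steps are therefore rare, and not even a logarithmic factor is lost. The idea that a nonsmooth evolution may preserve approximability by piecewise polynomials goes back to DeVore and Lucier [8], for conservation laws.

Section 2 describes the obstacles on a scalar example. Section 3 presents the class of inclusions. Section 4 gives the scheme and the main theorem. Sections 5 and 6 study the accuracy and the number of the steps, and Section 7 completes the proof.

**Notations and definitions.** The Euclidean norm is $|\cdot|$, and $\Pi_L$ is the orthogonal projection onto a subspace $L$. For a function $Y$ on an interval of length $\tau$, the mean is $\langle Y\rangle$, the supremum norm is $\|Y\|$, and $[Y]=\|Y\|+\tau\|\dot Y\|$. The Bernstein basis of the polynomials of degree less than $p$ on that interval is $\beta_1,\dots,\beta_p$. These functions are nonnegative and sum to one. The largest Bernstein coefficient and $\|\cdot\|$ are equivalent norms, with constants depending only on $p$.

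## 2 A simple example

Consider
$$\dot x\in f(t)-\mathrm{sgn}(x),\qquad x(0)=0. \tag{3}$$
Take a Cantor set in $[0,1]$, possibly of positive measure. In each gap place a smooth bump that is first positive, then negative, and has negative integral. If the amplitudes decrease fast enough, the sum $\psi$ is $C^\infty$ and $|\psi|\le1$. For $f=1+\psi$, the state leaves zero in each gap and returns with nonzero velocity. The jumps of $\dot x$ thus accumulate at every point of the Cantor set, and no method can locate them all.

The same equation gives two lower bounds. The first is the classical one for quadrature.

**Proposition 1.**

(i) *A deterministic algorithm that evaluates $f$ at most $N$ times has worst-case error at least $c(p)N^{-p}$ at $t=1$, over all $f=2+\psi$ with $\|\psi\|_{C^p}\le1$.*

(ii) *Suppose a scheme approximates $x(h)$ with at most $S$ operations. Each is an evaluation of $f$, an implicit Euler step, a comparison, or one of $+,-,\times,/$. Real constants depending on $h$ are allowed. Then for every $h\in(0,1]$ there is $a\in[0,h^2]$ such that the error for $f(t)=1+t^2-a$ is at least $c(S)h^3$.*

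*Both constants are positive.*

**Proof.** (i) Here $x(1)=1+\int_0^1\psi$. Run the algorithm with $\psi=0$, and divide $[0,1]$ into $2N$ equal cells. At least $N$ cells have no sample in their interior. Bumps of height proportional to $N^{-p}$ on these cells leave the output unchanged, and change $x(1)$ by a multiple of $N^{-p}$.

(ii) The solution stays at zero until $t=\sqrt a$. With $\alpha=a/h^2$,
$$x(h)/h^3=\tfrac13-\alpha+\tfrac23\alpha^{3/2}.$$
An implicit Euler step for (3) consists of arithmetic operations and comparisons. Hence the output is a piecewise rational function of $\alpha$, whose degree and number of breakpoints are less than some $S'$ depending only on $S$.

Fix $S'$ disjoint compact intervals of positive length in $[0,1]$. One of them contains no breakpoint. On each of them the function above is not rational. Best uniform rational approximations of a given degree exist [6, Ch. 5], so its distance to the rational functions of degree at most $S'$ is positive. Take the least of these distances. □

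## 3 A class of differential inclusions

Fix an integer $p\ge1$ and a horizon $T>0$.

**Assumption 1.**

- (i) $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, convex and polyhedral, and $x_0\in\operatorname{dom}\varphi$.
- (ii) $M(x)$ belongs to a compact set $\mathcal A$ of symmetric positive definite matrices.
- (iii) $f$ and $M$ are $C^p$, and are bounded together with their derivatives up to order $p$.

From now on, the constants in $O(\cdot)$ depend only on $p$, $T$, $\varphi$, $\mathcal A$ and these bounds. Time may be appended to the state. The global bounds are only a convenience. Data given near the trajectory can be modified away from it, and by Theorem 1 the scheme does not see the modification when $h$ is small.

**Example 1.** System (1) has the form (2), with $M=P$, $f=Pf_0$, $\varphi(x)=|Cx+D|_1$ and $\xi=C^Ts$, where $s\in\mathrm{Sgn}(Cx+D)$. No rank condition is needed.

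**Example 2 (curved surfaces).** Consider $\dot x\in f_0(x)-g(x)\mathrm{Sgn}(c(x))$, as in [1, §7], with $f_0,g\in C^p$ and $c\in C^{p+1}$. Suppose that $W=c'(x)g(x)$ is symmetric positive definite. With $y=c(x)$ as an additional state, the pair $(y,x)$ solves (2) for
$$M^{-1}=\begin{pmatrix}W&g^T\\ g&\mathrm{Id}+gW^{-1}g^T\end{pmatrix},\qquad f=M\begin{pmatrix}c'f_0\\ f_0\end{pmatrix},\qquad \varphi=|y|_1.$$
This includes Lyapunov-based control, $c=g^T\nabla V$, when $g$ is constant of full column rank and $V\in C^{p+2}$ has a positive definite Hessian.

**Example 3.** Mechanical systems with configuration-dependent inertia and a friction force $-C^T\mathrm{Sgn}(Cv)$ have the form (2). So do projected dynamical systems on a polyhedron, with $\varphi$ its indicator function.

**Remark 1.** Symmetry cannot simply be omitted. Positive definiteness alone does not ensure uniqueness for index-one differential variational inequalities [21].

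### 3.1 The implicit Euler step and the modes

Given $A\in\mathcal A$ and $\tau>0$, write $\mathrm{IE}(x,b)=(z,\zeta)$ for the unique solution of
$$A(z-x)=\tau(b-\zeta),\qquad \zeta\in\partial\varphi(z). \tag{4}$$
In Example 1 this is the mixed linear complementarity problem of [1, §6]. For two sets of data, monotonicity gives
$$|z-z'|+\tau|\zeta-\zeta'|=O(|x-x'|+\tau|b-b'|). \tag{5}$$
The maps $\partial\varphi$ and $(\partial\varphi)^{-1}$ take finitely many values, all polyhedra, and $\partial\varphi$ is nonempty on $\operatorname{dom}\varphi$ [19, §§19, 23]. Also $\mathrm{IE}(x,\xi)=(x,\xi)$ when $\xi\in\partial\varphi(x)$. Taking $\xi$ of least norm in (5) yields
$$|z-x|/\tau+|\zeta|=O(1+|b|)\qquad(x\in\operatorname{dom}\varphi). \tag{6}$$

**Definition 1.** A *mode* is a maximal nonempty product set $K\times F$ contained in the graph of $\partial\varphi$.

Every nonempty product $K_0\times F_0$ in the graph lies in the mode given by
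$$F=\bigcap_{x\in K_0}\partial\varphi(x),\qquad K=\bigcap_{\xi\in F}(\partial\varphi)^{-1}(\xi).$$
Hence there are finitely many modes, their factors are polyhedra, and they cover the graph.

For a mode, put $L=\operatorname{span}(K-K)$. Monotonicity gives $F-F\perp L$, so $\Pi_LF$ is a single point $a$. For any subspace $L$, define $S_L(A)=(\Pi_LA|_L)^{-1}\Pi_L$. If $v\in L$ and $Av+\xi=b$, then
$$v=S_L(A)(b-\xi)=S_L(A)(b-a)+O(\operatorname{dist}(\xi,F)). \tag{7}$$
The *sliding field* of the mode is $\Phi(x)=S_L(M(x))(f(x)-a)$. It is bounded, together with its derivatives up to order $p$.

We shall use Hoffman's bound [11]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Thus, for a fixed finite family of polyhedra, a point within $\rho$ of several members is within $O(\rho)$ of their intersection, if this intersection is nonempty. By Farkas' lemma it is nonempty whenever $\rho$ is below a fixed threshold.

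### 3.2 Stability of the state and of the multiplier

The following result is known [23, 10]. For a finite family of orthogonal projections of $\mathbb R^n$ there is a constant $c$ such that
$$\sum_j|v_{j+1}-v_j|\le c|v_0|$$
whenever each $v_{j+1}$ is the image of $v_j$ under a member of the family. We use it to construct a norm, in the spirit of the work on polyhedral Skorokhod maps [7, 9].

**Lemma 1.** *For each $\bar A\in\mathcal A$ there is a norm $|\cdot|_*$ such that*
$$|x-x'|_*+\sigma|\xi-\xi'|\le|x-x'+\sigma A^{-1}(\xi-\xi')|_* \tag{8}$$
*for all $A$ in a neighborhood of $\bar A$, all $\sigma>0$, and all $\xi\in\partial\varphi(x)$, $\xi'\in\partial\varphi(x')$.*

**Proof.** First let $A=\mathrm{Id}$, and consider the projections $\Pi_L$ of the modes. Put
$$|v|_*=|v|+\sup\sum_j|v_{j+1}-v_j|,$$
the supremum being over all sequences as above with $v_0=v$. This is a norm, and $|\Pi_Lv|_*+|v-\Pi_Lv|\le|v|_*$.

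The polyhedra $K+\sigma F$ cover $\mathbb R^n$. On each of them, $(\mathrm{Id}+\sigma\partial\varphi)^{-1}$ is affine with linear part $\Pi_L$. Put $v=x-x'+\sigma(\xi-\xi')$. Following the segment from $x'+\sigma\xi'$ to $x+\sigma\xi$ shows that $x-x'$ is a convex combination of the vectors $\Pi_Lv$. Convexity gives (8).

For general $\bar A$, use the variables $\bar A^{1/2}x$ and $\bar A^{-1/2}\xi$. Multiply the resulting norm by a constant so that (8) holds at $\bar A$ with $2\sigma|\xi-\xi'|$ on the left. Then (8) holds for nearby $A$. □

Finitely many of these norms suffice for $\mathcal A$. Along a curve of matrices with Lipschitz constant $O(1)$ on $[0,T+1]$, the norm needs to be changed only $O(1)$ times.

**Lemma 2.** *Inclusion (2) has a unique Lipschitz solution, and $\dot x=O(1)$. Let $w$ be piecewise Lipschitz on $[0,T']$, $T'\le T+1$, with finitely many jumps and $\dot w=O(1)$. Let $\omega\in\partial\varphi(w)$ almost everywhere, and put*
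$$\rho=M(w)\dot w+\omega-f(w),\qquad \Delta=|w(0)-x_0|+\sum|\text{jumps of }w|+\int_0^{T'}|\rho|.$$
*Then $\sup|x-w|+\int_0^{T'}(|\dot x-\dot w|+|\xi-\omega|)=O(\Delta)$.*

**Proof.** By (6), the Euler polygons with $A=M(x_k)$ and $b=f(x_k)$ have bounded velocities and multipliers. As the step tends to zero, a subsequence converges uniformly, with weakly convergent velocities and multipliers. The limit solves (2) by maximal monotonicity [5].

Put $e=x-w$ and $d=\xi-\omega$. Subtracting the equations gives
$$\dot e=-M(x)^{-1}d+O(|e|+|\rho|).$$
Insert this in $e(t-\sigma)=e(t)-\sigma\dot e(t)+o(\sigma)$, and apply (8) with $A=M(x(t))$. Almost everywhere,
$$\tfrac{d}{dt}|e|_*+|d|\le O(|e|+|\rho|).$$
Add the jumps and apply Gronwall's lemma on each of the $O(1)$ intervals where the norm is fixed. This bounds $\sup|e|$ and $\int|d|$, hence also $\int|\dot e|$. The same argument with $\Delta=0$ gives uniqueness. □

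## 4 The scheme and its convergence

We describe a *trial step* of length $\tau$ from the state $x$ at time $t$. All its Euler steps use this $\tau$ and the matrix $A=M(x)$.

Let $q=\sum_jb_j\beta_j$ be a polynomial force on $[t,t+\tau]$. Compute $(z_j,\zeta_j)=\mathrm{IE}(x,b_j)$ for $1\le j\le p$. Define polynomials $X_q$ and $Z_q$ by
$$X_q(t)=x,\qquad \dot X_q=\sum_j\frac{z_j-x}{\tau}\beta_j,\qquad Z_q=\sum_j\zeta_j\beta_j. \tag{9}$$
Then $A\dot X_q+Z_q=q$. Let $\mathcal I$ denote polynomial interpolation at the points $t+j\tau/p$, $1\le j\le p$, and set
$$\Gamma(Y)=f(Y)-(M(Y)-A)\dot Y,\qquad \mathcal Tq=\mathcal I\,\Gamma(X_q).$$
The map $\mathcal T$ plays the role of the usual fixed point iteration for collocation.

The trial computes $q=\mathcal T^p(0)$ and the corresponding pairs $(z_j,\zeta_j)$. It then tests whether each multiplier is nearly admissible at each point. With $z_0=x$, and $\mathrm{IE}_1$ denoting the first component of $\mathrm{IE}$, put
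$$\eta=\max_{0\le i\le p,\ 1\le j\le p}|\mathrm{IE}_1(z_i,\zeta_j)-z_i|. \tag{10}$$

**Algorithm 1.** Start with $t_0=0$, $k=0$ and $\tau=h$. While $t_k<T$:

1. Perform the trial of length $\tau$ from $(t_k,x_k)$.
2. If $\eta>h^{p+1}$, reject it and replace $\tau$ by $\tau/2$.
3. Otherwise accept it. Set $(x_{k+1},\xi_k)=\mathrm{IE}(x_k,\langle q\rangle)$, $\tau_k=\tau$ and $t_{k+1}=t_k+\tau$. Replace $\tau$ by $\min(2\tau,h)$ and $k$ by $k+1$.

A trial uses at most $p^2+1$ evaluations of $(f,M)$ and $2p^2+p+1$ problems (4).

Let $N$ be the number of accepted steps. For step $k$, denote the interval by $I_k$, its matrix by $A_k$, its polynomials by $q_k,X_k,Z_k$, and the mean over $I_k$ by $\langle\cdot\rangle_k$. With $v_k=(x_{k+1}-x_k)/\tau_k$,
$$A_kv_k+\xi_k=\langle q_k\rangle_k,\qquad \xi_k\in\partial\varphi(x_{k+1}). \tag{11}$$
Let $X$ and $Z$ be the piecewise polynomials formed from the $X_k$ and $Z_k$.

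**Theorem 1.** *Let Assumption 1 hold. There is $h_0\in(0,1]$ such that the following hold for $0<h\le h_0$, uniformly in $x_0$.*

(a) *Algorithm 1 stops after $O(1/h)$ trials, rejected ones included.*

(b) *The errors satisfy*
$$\max_k|x(t_k)-x_k|+\sup_{[0,t_N]}|x-X|+\int_0^{t_N}\big(|\dot x-\dot X|+|\xi-Z|\big)\,dt=O(h^p).$$

(c) *The multipliers satisfy $\sum_{k=1}^{N-1}|\xi_k-\xi_{k-1}|=O(1)$.*

Accuracy $\varepsilon$ thus costs $O(\varepsilon^{-1/p})$ evaluations and Euler steps. By Proposition 1(i), this exponent is optimal for the class. Part (c) excludes numerical chattering of the multiplier. Exact sliding is retained in the following sense.

**Corollary 1.** *In the setting of Theorem 1, consider Example 1 with $C$ of full row rank. Fix an index $i$ and $\gamma>0$. Among the steps during which $|s_i(t)|\le1-\gamma$, those ending with $(Cx_{k+1}+D)_i\ne0$ have total length $O(h^p/\gamma)$.*

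## 5 Accuracy of an accepted step

Put $\delta=h^{p+1}$. We begin with estimates valid for every trial.

If $q=O(1)$, then (6) gives $\dot X_q=O(1)$, $Z_q=O(1)$ and $M(X_q)-A=O(\tau)$. Consequently, for any curve $Y$ with $\dot Y=O(1)$,
$$\|\Gamma(X_q)-\Gamma(Y)\|=O([X_q-Y]). \tag{12}$$
By (5), for bounded $q$ and $q'$,
$$\|\mathcal Tq-\mathcal Tq'\|=O(\tau\|q-q'\|),\qquad \mathcal Tq=f(x)+O(\tau). \tag{13}$$
By (4) and (5), the term $(i,j)$ of (10) is comparable to
$$\inf\{|z_i-z'|+\tau|\zeta_j-\zeta'|:\ \zeta'\in\partial\varphi(z')\}. \tag{14}$$
For the computed polynomial $q=\mathcal T^p(0)$ we therefore have
$$q=f(x)+O(\tau),\qquad \|q-\mathcal Tq\|=O(\tau^p),\qquad \eta=O(\tau). \tag{15}$$
In particular, a trial is accepted once $\tau$ is below a fixed multiple of $\delta$. So the algorithm terminates. Also $v_k=O(1)$ by (6).

**Lemma 3.** *If $h$ is small, each accepted step has a mode $K\times F$, with sliding field $\Phi$, such that the following hold on $I_k$.*

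(a) *There are polynomials $w$ with values in $K$ and $\omega$ with values in $F$ such that $\dot w=O(1)$ and $[w-X_k]+\tau_k\|\omega-Z_k\|=O(\delta)$.*

(b) $|x_{k+1}-X_k(t_{k+1})|=O(\delta)$.

(c) $\|\dot X_k-\Phi(X_k)\|=O(\delta/\tau_k)$.

(d) $\|q_k-\Gamma(X_k)\|=O(h^p)$.

**Proof.** We omit the index $k$ where possible.

(a) We first find points $z_i'$ and $\zeta_j'$ such that
$$\zeta_j'\in\partial\varphi(z_i'),\qquad |z_i-z_i'|+\tau|\zeta_j-\zeta_j'|=O(\eta)\qquad\text{for all }i,j.$$
By (14), each pair $(i,j)$ has a mode with $\operatorname{dist}(z_i,K_{ij})=O(\eta)$ and $\operatorname{dist}(\zeta_j,F_{ij})=O(\eta/\tau)$. If $\eta/\tau$ is below a fixed threshold, Hoffman's bound supplies $z_i'\in\bigcap_jK_{ij}$ and $\zeta_j'\in\bigcap_iF_{ij}$. Otherwise $\tau=O(\eta)$, and we take $z_i'=z_1$ and $\zeta_j'=\zeta_1$ for all $i,j$.

All the pairs $(z_i',\zeta_j')$ now lie in one mode $K\times F$. Define $w$ and $\omega$ by (9) with the primed points, starting from $z_0'$. Their values are convex combinations of the $z_i'$ and of the $\zeta_j'$, respectively. Since $\eta\le\delta$ and $\eta=O(\tau)$, (a) follows.

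(b) Put $\hat q=A\dot w+\omega$, so that $\hat q=q+O(\delta/\tau)$. Since $\langle\omega\rangle\in F$,
$$\mathrm{IE}(w(t_k),\langle\hat q\rangle)=(w(t_{k+1}),\langle\omega\rangle).$$
Now apply (5) and (a).

(c) At the interpolation points, (15) gives $M(X)\dot X+Z=f(X)+O(\tau^p)$. Replace $\dot X$ and $Z$ by $\dot w$ and $\omega$, and use (7). This gives $\dot X=\Phi(X)+O(\delta/\tau)$ at those points. Hence $\dot X=\mathcal I\Phi(X)+O(\delta/\tau)$ on the whole step.

Let $\dot u=\Phi(u)$ and $u(t_k)=x_k$. The derivatives of $u$ of orders $1$ to $p+1$ are bounded, so $\dot u=\mathcal I\Phi(u)+O(\tau^p)$. Therefore
$$\|\dot X-\dot u\|=O(\|X-u\|+\delta/\tau),\qquad \|X-u\|\le\tau\|\dot X-\dot u\|.$$
For small $h$ we obtain $[X-u]=O(\delta)$, which proves (c).

(d) By (12), $\Gamma(X)=\Gamma(u)+O(\delta)$. The $p$th derivative of $\Gamma(u)$ is bounded, so its interpolation error is $O(\tau^p)$. Thus $\mathcal Tq=\Gamma(X)+O(h^p)$, and (15) gives (d). □

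## 6 The number of steps

A *run* is a set of consecutive steps, and its *nodes* are their endpoints. Deleting steps divides a run into shorter runs. To *cut* at a given time means to delete the steps, at most two, that contain it.

### 6.1 Nearly constant forces

The first lemma is a perturbed, discrete form of the decrease of speed along a monotone flow [5].

**Lemma 4.** *Let $\mathcal F$ be a finite family of nonempty closed convex sets in a Euclidean space, and let $g$ be a vector. There is $\varepsilon(g)>0$ such that the following holds for $0<\varepsilon\le\varepsilon(g)$. Suppose that*
$$y_{k+1}=y_k+\sigma_k(g_k-\xi_k),\qquad \sigma_k>0,\quad |g_k-g|\le\varepsilon,\quad \xi_k\in\mathcal N(y_{k+1}),$$
*where $\mathcal N$ is monotone and $\mathcal N(y_k)\in\mathcal F$ at every node. After deleting fewer than $\#\mathcal F$ steps, each remaining run has a vector $\bar\xi$ that belongs to $\mathcal N(y_k)$ at all its nodes and satisfies $|\xi_k-\bar\xi|\le2\varepsilon$ on all its steps. This vector is the projection of $g$ onto a member of $\mathcal F$.*

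**Proof.** Let $\bar\xi_k$ be the projection of $g$ onto $\mathcal N(y_k)$. Then
$$|g-\bar\xi_{k+1}|^2+|\xi_k-\bar\xi_{k+1}|^2\le|g-\xi_k|^2.$$
Monotonicity gives $(\xi_k-\bar\xi_k)\cdot(g_k-\xi_k)\ge0$. Expanding $|g-\bar\xi_k|^2$ yields
$$|g-\xi_k|^2+\tfrac12|\xi_k-\bar\xi_k|^2\le|g-\bar\xi_k|^2+2\varepsilon^2.$$
Adding the two inequalities,
$$|g-\bar\xi_{k+1}|^2+|\xi_k-\bar\xi_{k+1}|^2+\tfrac12|\xi_k-\bar\xi_k|^2\le|g-\bar\xi_k|^2+2\varepsilon^2.$$
The second and third terms sum to at least $\frac13|\bar\xi_{k+1}-\bar\xi_k|^2$.

Choose $\varepsilon(g)$ so that distinct projections of $g$ onto members of $\mathcal F$ are at least $3\varepsilon(g)$ apart. Then $|g-\bar\xi_k|$ decreases strictly whenever $\bar\xi_k$ changes. This happens fewer than $\#\mathcal F$ times, and we delete those steps. On the other steps, the last inequality gives $|\xi_k-\bar\xi_k|\le2\varepsilon$. □

### 6.2 Nearly polynomial forces

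A perturbation of size $\lambda$ may create any number of events. The next lemma shows that all but a bounded number of them can be ignored, at the price of an error $O(\lambda)$ in the multiplier.

**Lemma 5.** *For each $R>0$ there is $\lambda_0>0$ with the following property. Consider a run*
$$x_{k+1}=x_k+\tau_kv_k,\qquad \xi_k\in\partial\varphi(x_{k+1}),\qquad |v_k|\le R,$$
*with arbitrary $\tau_k>0$ and nodes in $\operatorname{dom}\varphi$. Let $A\in\mathcal A$, and let $Q$ be a polynomial of degree less than $p$ with $|Q|\le R$ on the run. Suppose that*
$$|Av_k+\xi_k-\langle Q\rangle_k|\le\lambda,\qquad 0<\lambda\le\lambda_0.$$
*After deleting $O(1)$ steps, each remaining run has a mode $K\times F$ such that all its nodes lie in $K$ and $\operatorname{dist}(\xi_k,F)=O(\lambda)$. The constants may depend on $R$.*

**Proof.** By compactness it suffices to treat $A$ near a fixed matrix. The change of variables in Lemma 1 makes that matrix the identity. So assume $|A-\mathrm{Id}|\le\alpha\le1/4$, where $\alpha$ will be chosen below.

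*Step 1: reduction to a polyhedron.* Use Lemma 4 with the nonempty values of $\partial\varphi$. Cover the closed ball of radius $R$ by finitely many open balls with centers $g$ and radii $\varepsilon(g)/2$. Take $\lambda_0+\alpha R$ smaller than all these radii.

Cut at the roots of those polynomials $|Q-g|^2-\varepsilon(g)^2/4$ that are not identically zero. On each remaining run, $Q$ stays in one ball, so $|v_k+\xi_k-g|\le\varepsilon(g)$. By Lemma 4, after $O(1)$ further deletions, each run has a vector $\bar\xi$ that is a subgradient at all its nodes. It belongs to a fixed finite set. Write
$$(\partial\varphi)^{-1}(\bar\xi)=\{x:\ n_i\cdot x\le\gamma_i\ \text{ for all }i\},$$
with finitely many constraints. This polyhedron contains the nodes. By monotonicity, $\xi_k-\bar\xi$ is normal to it at $x_{k+1}$. Thus $\xi_k-\bar\xi$ is a nonnegative combination of the $n_i$ active at $x_{k+1}$.

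*Step 2: the unsettled constraints.* Call a constraint *settled* on a run if it is active at every node or at none. It remains settled on shorter runs. We show that, after $O(1)$ deletions, each run either satisfies the conclusion or has one more settled constraint. Repeating this a bounded number of times proves the lemma.

Let $L$ be the orthogonal complement of the normals that are always active. Let $\mathcal J$ be the set of unsettled constraints. Fix a node $x_*$ and put
$$m_i=\Pi_Ln_i,\quad E=\operatorname{span}\{m_i:i\in\mathcal J\},\quad y_k=\Pi_E(x_k-x_*),\quad \mu_k=\Pi_L(\xi_k-\bar\xi).$$
Differences of nodes lie in $L$, so $m_i\cdot y_k=n_i\cdot(x_k-x_*)$ for $i\in\mathcal J$. Hence $y_k$ belongs to
$$Y=\{y\in E:\ m_i\cdot y\le\gamma_i-n_i\cdot x_*,\ i\in\mathcal J\},$$
and $\mu_k\in E$ is normal to $Y$ at $y_{k+1}$. The normal cones of $Y$ in $E$ are generated by subsets of the $m_i$, so they belong to a fixed finite family.

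Let $S=S_L(A)$. Then $|S-\Pi_L|\le2\alpha$ and $v_k=SAv_k$. Put
$$u_k=\Pi_ES(Av_k+\xi_k-\bar\xi),\qquad G=\Pi_ES(Q-\bar\xi).$$
We obtain
$$y_{k+1}-y_k=\tau_k(u_k+r_k-\mu_k),\qquad |r_k|\le2\alpha|\mu_k|,\qquad |u_k-\langle G\rangle_k|\le2\lambda. \tag{16}$$
Since $\mu_k\cdot(y_{k+1}-y_k)\ge0$, it follows that
$$|\mu_k|\le2|u_k|,\qquad |r_k|\le4\alpha|u_k|. \tag{17}$$

For each unit vector $e\in E$, choose $i=i(e)\in\mathcal J$ with $m_i\cdot e\ne0$. Choose $\varepsilon_e>0$ admissible in Lemma 4 for $e$ and the above family of cones, with $3\varepsilon_e|m_i|<|m_i\cdot e|$. Finitely many of the open convex cones
$$\mathcal C_e=\{u\in E:\ |u-(u\cdot e)e|<\tfrac13\varepsilon_e\,u\cdot e\}$$
cover $E\setminus\{0\}$.

There are finitely many possibilities for $\bar\xi$, $L$ and $\mathcal J$, and these covers do not depend on $A$. Let $\varepsilon_0>0$ be a lower bound for all the $\varepsilon_e$ used, and require $\alpha\le\varepsilon_0/24$.

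Membership of $G(t)$ in $\mathcal C_e$ is described by polynomial inequalities of bounded degree. After $O(1)$ cuts, each run is therefore in one of two cases.

*Case 1: $|G|\le12\lambda/\varepsilon_0$ throughout.* This includes $E=\{0\}$. By (16) and (17), $\mu_k=O(\lambda)$. Hoffman's bound places $\xi_k$ within $O(\lambda)$ of
$$\partial\varphi(x_{k+1})\cap(\bar\xi+L^\perp),$$
which is nonempty because it contains $\bar\xi$. For $\zeta$ in this set and any node $x$,
$$\varphi(x)-\varphi(x_{k+1})=\bar\xi\cdot(x-x_{k+1})=\zeta\cdot(x-x_{k+1}).$$
Thus $\zeta$ is a subgradient at every node. The nodes and their common subgradients lie in one mode, and the conclusion holds.

*Case 2: $|G|>12\lambda/\varepsilon_0$ and $G\in\mathcal C_e$ throughout, for one $e$.* Put $\theta_k=e\cdot\langle G\rangle_k$. Then $\theta_k\ge6\lambda/\varepsilon_0$. Convexity of the cone, (16) and (17) give
$$|u_k/\theta_k-e|\le\tfrac23\varepsilon_e,\qquad |r_k|/\theta_k\le8\alpha\le\tfrac13\varepsilon_e.$$
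Apply Lemma 4 to (16), with steps $\tau_k\theta_k$, forces $(u_k+r_k)/\theta_k$ and multipliers $\mu_k/\theta_k$. After $O(1)$ deletions, each run has a vector $\bar\mu$ normal to $Y$ at all its nodes, with $|\mu_k/\theta_k-\bar\mu|\le2\varepsilon_e$.

Suppose $\bar\mu\ne0$. Write it as a nonnegative combination of the $m_i$ active at the first node. Since $\bar\mu\cdot y_k$ is constant, each constraint with a positive coefficient is active at every node. It is now settled.

Suppose $\bar\mu=0$. Then $(y_{k+1}-y_k)/(\tau_k\theta_k)$ is within $3\varepsilon_e$ of $e$, so $m_{i(e)}\cdot y_k$ is strictly monotone. The constraint $i(e)$ can be active only at the first or last node. Deleting the first and last steps settles it. □

### 6.3 The numerical trajectory at a coarser scale

We return to the steps accepted by Algorithm 1.

**Lemma 6.** *There is $\ell_0\in(0,1]$ such that the following holds for $h\le\ell\le\ell_0$ and $\lambda=\ell^p$. After deleting $O(1/\ell)$ steps, each remaining run has a mode $K\times F$ and polynomials $U$, $\Xi$, of degrees at most $p$ and $p-1$, such that $\dot U,\Xi=O(1)$, all nodes lie in $K$, and*
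$$M(U)\dot U+\Xi=f(U)+O(\lambda),\qquad x_k=U(t_k)+O(\lambda), \tag{18}$$
$$v_k=\langle\dot U\rangle_k+O(\lambda),\qquad \operatorname{dist}(\langle\Xi\rangle_k,F)=O(\lambda). \tag{19}$$

**Proof.** Cut at the multiples of $\ell$, so that every run lasts at most $\ell$. We prove the following for $r=1,\dots,p+1$. After $O(1/\ell)$ deletions, each run has a polynomial $U$ of degree at most $p$, with bounded derivatives of all positive orders, such that on each step
$$[X_k-U]=O(\ell^r),\qquad v_k=\langle\dot U\rangle_k+O(\ell^{r-1}). \tag{20}$$
For $r=1$, take $U$ constant and equal to the first node.

Suppose (20) holds. Let $\Xi$ be the Taylor polynomial of degree $p-1$ of $f(U)-M(U)\dot U$ at the start of the run. Its derivatives are bounded and its error is $O(\ell^p)$. By Lemma 3(d) and (12), $q_k=\Gamma(U)+O(\ell^r+\ell^p)$ on step $k$. So (11) becomes
$$A_k(v_k-\langle\dot U\rangle_k)+\xi_k=\langle\Xi\rangle_k+O(\ell^r+\ell^p). \tag{21}$$

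Now let $r\le p$, and let $A$ be the matrix at the first node. Since $A_k-A=O(\ell)$, equations (20) and (21) give
$$Av_k+\xi_k=\langle Q\rangle_k+O(\ell^r),\qquad Q=A\dot U+\Xi.$$
If $\ell_0$ is small, Lemma 5 applies. After $O(1)$ deletions per run, each new run has a mode with all nodes in $K$ and $\operatorname{dist}(\xi_k,F)=O(\ell^r)$.

Let $U^+$ start at the first node of the new run and satisfy $\dot U^+=S_L(A)(Q-a)$, with $L$ and $a$ those of the mode. By (7),
$$v_k=\langle\dot U^+\rangle_k+O(\ell^r).$$
Summing over steps gives $x_k=U^+(t_k)+O(\ell^{r+1})$ at all nodes.

It remains to estimate $X_k-U^+$ between the nodes. For each of the finitely many sliding fields $\Phi$, let $H_\Phi$ be the Taylor polynomial of degree $p-1$ of $\Phi(U)-\dot U^+$ at the start of the run. Cut at the roots of all nonzero components of these polynomials. By Lemma 3(c) and (20), each remaining step has a $\Phi$ with
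$$\dot X_k-\dot U^+=H_\Phi+O(\ell^{r+1}/\tau_k).$$
By Lemma 3(b), $X_k-U^+=O(\ell^{r+1})$ at both ends of the step. Hence $\int_{I_k}H_\Phi=O(\ell^{r+1})$. Each component has constant sign, so the same bound holds for $\int_{I_k}|H_\Phi|$. By equivalence of norms it holds for $\tau_k\|H_\Phi\|$. Therefore $[X_k-U^+]=O(\ell^{r+1})$, which completes the induction.

Finally, take the polynomials for $r=p+1$ and the modes from the last application of Lemma 5. Then (18) and (19) follow from (20), (21) and the definition of $\Xi$. □

### 6.4 Rejected trials

**Lemma 7.** *There is a constant $\kappa\ge1$ such that, for every $\ell\in[h,\ell_0]$ and every $\tau$, all but $O(1/\ell)$ of the trials of length $\tau$ satisfy $\eta\le\kappa\tau\ell^p$.*

**Proof.** Use the runs of Lemma 6, with $\lambda=\ell^p$. Describe each $K$ and each $F$, once and for all, by finitely many affine inequalities $\psi(x)\ge0$ and $\chi(\xi)\ge0$. To each run attach the scalar polynomials
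$$\pi=\tfrac{d}{dt}\psi(U)\qquad\text{and}\qquad\pi=\chi(\Xi).$$
Mark the real parts of the complex roots of the nonzero ones. Also mark the endpoints of all runs and all deleted steps. There are $O(1/\ell)$ marks.

A given length is tried at most once at each node. A trial of length $\tau$ at $t_k$, $k\ge1$, requires $\tau_{k-1}\ge\tau/2$. The starting times of these trials are thus at least $\tau/2$ apart. For fixed $\Lambda\ge12$, only $O(1/\ell)$ of them lie within $\Lambda\tau$ of a mark.

Consider any other trial of length $\tau$, starting at $t_k$. The interval $[t_k,t_k+12\tau]$ lies in one run. For each nonzero $\pi$ attached to that run, with roots $\rho_j$,
$$\pi(t_k+\tau\theta)=\pi(t_k)\prod_j\Big(1+\frac{\tau\theta}{t_k-\rho_j}\Big),\qquad \Big|\frac{\tau}{t_k-\rho_j}\Big|\le\frac1\Lambda.$$
Choose $\Lambda$ large, depending only on $p$. Then the values of $\pi$ on $[t_k,t_k+12\tau]$ lie between $\pi(t_k)/2$ and $2\pi(t_k)$. So do its Bernstein coefficients $\pi_j$ on $[t_k,t_k+\tau]$. Let $V_j$ and $\Xi_j$ be the Bernstein coefficients of $\dot U$ and $\Xi$ on this last interval.

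*The multipliers.* Let $\pi=\chi(\Xi)$. The step accepted at $t_k$ has length at most $\tau$, and (19) gives $\langle\pi\rangle_k\ge-O(\lambda)$. Hence $\chi(\Xi_j)=\pi_j\ge-O(\lambda)$.

*The states.* Let $\pi=\frac d{dt}\psi(U)$. Then $\psi(x_k+\tau V_j)=\psi(x_k)+\tau\pi_j$, which is nonnegative if $\pi(t_k)\ge0$. If $\pi(t_k)<0$, let $t_{k'}$ be the first node at or after $t_k+4\tau$. Each step is at most twice the preceding one, so $t_{k'}\le t_k+12\tau$. By (19),
$$0\le\psi(x_{k'})\le\psi(x_k)+2\tau\pi(t_k)+O(\tau\lambda)\le\psi(x_k+\tau V_j)+O(\tau\lambda).$$

Hoffman's bound now gives $z_j'\in K$ and $\zeta_j'\in F$ with
$$|z_j'-x_k-\tau V_j|+\tau|\zeta_j'-\Xi_j|=O(\tau\lambda).$$
Let $\hat q$ have the Bernstein coefficients $A_k(z_j'-x_k)/\tau+\zeta_j'$. The Euler steps from $x_k$ with these forces return exactly $(z_j',\zeta_j')$. Thus $[X_{\hat q}-U]=O(\lambda)$. By (18) and (12),
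$$\hat q=A_k\dot U+\Xi+O(\lambda)=\Gamma(U)+O(\lambda)=\Gamma(X_{\hat q})+O(\lambda).$$
Interpolation gives $\mathcal T\hat q=\hat q+O(\lambda)$. By (13), the polynomial computed in the trial satisfies
$$q=\mathcal T^p(0)=\mathcal T^p\hat q+O(\tau^p)=\hat q+O(\lambda).$$
By (5), $|z_j-z_j'|+\tau|\zeta_j-\zeta_j'|=O(\tau\lambda)$. With $z_0'=x_k$, all the pairs $(z_i',\zeta_j')$ lie in $K\times F$. So (14) gives $\eta=O(\tau\lambda)$. □

## 7 Order, cost and chattering-free sliding

**Proof of Theorem 1.** Take $h_0\le\ell_0$ small enough for Lemma 3.

(a) The trial lengths are $\tau=2^{-j}h$. Only $O(1)$ of these lengths exceed $h/\kappa$. Each of them is tried $O(1/h)$ times, because its starting times are $\tau/2$ apart.

For $\tau\le h/\kappa$, apply Lemma 7 with
$$\ell=\min\Big\{\ell_0,\ h\Big(\frac h{\kappa\tau}\Big)^{1/p}\Big\}.$$
Then $\ell\ge h$ and $\kappa\tau\ell^p\le h^{p+1}$. The number of rejected trials of length $2^{-j}h$ is therefore
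$$O(1/\ell)=O\big(1+2^{-j/p}/h\big).$$
By (15), rejections occur only for $j=O(\log(2/h))$. Summing over $j$ gives $O(1/h)$ rejections.

A rejection halves the trial length, and an acceptance with $\tau<h$ doubles it. This length starts at $h$ and never exceeds $h$. So there are no more such acceptances than rejections. At most $T/h+1$ accepted steps have length $h$. This proves (a).

(b) Join the polynomials $w$ and $\omega$ of Lemma 3 over all steps. By parts (a) and (b) of that lemma, the initial error and each jump of $w$ are $O(\delta)$. By parts (a) and (d) and by (12), on step $k$,
$$M(w)\dot w+\omega-f(w)=A_k\dot w+\omega-\Gamma(w)=O(\delta/\tau_k).$$
Lemma 2 applies with $\Delta=O(N\delta)=O(h^p)$. Parts (a) and (b) of Lemma 3 transfer its estimate to $X$, $Z$ and the nodes, at a further cost $O(N\delta)$.

(c) By (11) and (15), $A_kv_k+\xi_k=f(x_k)+O(\tau_k)$. Subtracting the equations of two consecutive steps gives
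$$v_k+A_k^{-1}(\xi_k-\xi_{k-1})=v_{k-1}+O(\tau_k+\tau_{k-1}).$$
Apply (8) to $(x_{k+1},\xi_k)$ and $(x_k,\xi_{k-1})$, with $\sigma=\tau_k$ and $A=A_k$:
$$|v_k|_*+|\xi_k-\xi_{k-1}|\le|v_{k-1}|_*+O(\tau_k+\tau_{k-1}).$$
The velocities are bounded and the norm changes $O(1)$ times. Summation proves (c). □

**Proof of Corollary 1.** By (9), (11) and Lemma 3(b),
$$\tau_k\xi_k-\int_{I_k}Z=A_k\big(X_k(t_{k+1})-x_{k+1}\big)=O(\delta).$$
Theorem 1 then gives $\sum_k|\tau_k\xi_k-\int_{I_k}\xi|=O(h^p)$. Write $\xi_k=C^Ts^k$ with $s^k\in\mathrm{Sgn}(Cx_{k+1}+D)$. Since $C^T$ is injective,
$$\sum_k\Big|\tau_ks_i^k-\int_{I_k}s_i\Big|=O(h^p).$$
A step counted in the corollary has $|s_i^k|=1$, so it contributes at least $\gamma\tau_k$ to this sum. □

## 8 Conclusions

For polyhedral inclusions with a symmetric positive definite matrix and $C^p$ data, accumulations of events do not change the order of the cost of integration. Implicit Euler steps alone give order $p$ for the state, and order $p$ in $L^1$ for its derivative and the multiplier.

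Algorithm 1 is a simulation method with variable steps, not a controller with a fixed sampling period. It does not need the constants of the analysis, but these may grow quickly with $p$ and with the number of surfaces. Its practical efficiency and its sensitivity to rounding errors have not been tested here. Nonsymmetric gains, nonpolyhedral friction laws and impacts are not covered.
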